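\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\F}{\mathbb F}

\title{No time--query trade-off for promise correlation clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De-duplication can be modelled as correlation clustering with an oracle that tells whether two records share a cluster in an optimal solution. Kushagra, Ben-David and Ilyas proved that, under the Exponential Time Hypothesis (ETH), a polynomial time algorithm needs $\Omega(n)$ such queries on $n$ records, even if the input graph is promised to be close to the optimal clustering. Their argument cannot give a superlinear bound. It leaves open whether a larger number of queries, such as $n^{3/2}$, buys a much faster algorithm.

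We show that it does not. Under the randomized ETH, for every $\epsilon>0$, no algorithm finds an optimal clustering with $n^{2-\epsilon}$ queries in time $2^{n^{1-\epsilon}}$, even if the graph is promised to have precision and recall arbitrarily close to one. Both exponents are optimal, since $\binom n2$ queries suffice in polynomial time and time $2^{O(n)}$ suffices without queries. For clusters of size at most $M$ and precision $\beta$, we find the same jump from nearly exponential to polynomial time at about $nM/\beta$ queries. The proof hides the gadgets of a reduction among the decoding lines of a Reed--Muller code.
\end{abstract}

\section{Introduction}
A de-duplication system has to group the records of a database by the entity that they describe. It usually has two sources of information. One is a graph that joins the records which look alike. The other is a human expert, who can say whether two given records belong together. Correlation clustering \cite{bbc} asks for a partition that disagrees with the graph on as few pairs as possible. The expert is modelled as a \emph{same-cluster oracle} \cite{akb} that answers according to one optimal partition.

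Kushagra, Ben-David and Ilyas \cite{kbi} added the promise that the graph is informative: it misses at most an $\alpha$ fraction of the same-cluster pairs, and at least a $\beta$ fraction of its edges are same-cluster pairs. They also bounded the cluster size by $M$, and called the problem \emph{promise correlation clustering} (PCC). They showed that under ETH a polynomial time algorithm for PCC needs $\Omega(n)$ queries. Their proof runs the algorithm on every possible sequence of answers. This method says nothing about superlinear budgets, because the problem can be solved in time $2^{O(n)}$ with no oracle at all.

So there are two extreme algorithms. One asks about all pairs and does no search. The other asks nothing and takes exponential time. It is natural to hope for something in between, for example $n^{3/2}$ queries and time $2^{\sqrt n}$. In this paper we rule this out. Under the randomized ETH, no algorithm finds an optimal clustering with
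\[
n^{2-\epsilon}\ \text{queries}\qquad\text{and}\qquad 2^{n^{1-\epsilon}}\ \text{time},
\]
for any $\epsilon>0$. This holds for ordinary correlation clustering ($M=n$), under the promise with any fixed $\alpha,\beta\in(0,1)$. Thus the query bound of \cite{kbi} can be raised from linear to nearly quadratic while the permitted time is raised from polynomial to nearly exponential. The linear bound is tight when $M$ and $\beta$ are both constant, since $nM/\beta$ queries always suffice. When either $M$ or $1/\beta$ is a power of $n$, we show that slightly fewer than $nM/\beta$ queries already leave the problem nearly exponentially hard.

The difficulty is the following. To get a nearly exponential time bound, a reduction has to fit $n^{1-o(1)}$ gadgets into $n$ vertices, so the gadgets are small. An algorithm that knows where the gadgets are can read all of them with $n^{1+o(1)}$ queries. We must therefore surround them with $n^{2-o(1)}$ decoy edges. These have to look as useful as the real edges, and yet it must be impossible to assemble a false solution from them.

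We place each gadget on a random line in a plane over a large finite field, and use other lines as decoys. The graph reveals only how many gadgets pass through each point, which is too little information to locate them. The decoys can be combined in many ways. However, the sums of low-degree polynomials over the clusters impose one congruence for each choice in the original instance, and these congruences force every optimal clustering to encode a true solution.

\subsection{Related Work}
The closest result is the $\Omega(n)$ bound of \cite{kbi}, and we start from their linear-size reduction to three-dimensional matching. Ailon, Bhattacharya and Jaiswal \cite{abj} proved under ETH that $\Omega(k/\operatorname{polylog}k)$ queries are needed to approximate correlation clustering with $k$ clusters within some constant factor in polynomial time. Saha and Subramanian \cite{ss} find an optimal clustering with $2\,\mathrm{OPT}$ queries, where $\mathrm{OPT}$ is the optimal loss, and rule out $o(\mathrm{OPT})$ queries under Gap-ETH. All three lower bounds enumerate the answers of the oracle, so none of them gives a bound superlinear in $n$. We know of no published superlinear bound in this model. Without an oracle, ETH excludes time $2^{o(n)}$ \cite{ku}.

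Other query lower bounds concern different tasks. In \cite{ms} the algorithm has to recover a hidden partition which the input does not determine. In \cite{bcpv,ghp} the queries are made to the input graph. In our setting the graph is given in full and every optimal clustering is accepted, so the obstacle is purely computational.

Several of our tools come from elsewhere. Recovering a value of a low-degree polynomial from a random line is the local decoder of the Reed--Muller code \cite{bf,kt}. Hiding decoding queries by mixing the points of many of them is the idea behind private information retrieval from anonymity \cite{ikos}, which was made information-theoretic in \cite{iklm}. Packing cliques along lines without creating new cliques follows the spirit of the packing lemma of Dell and van Melkebeek \cite{dvm}. Handling side information by a union bound against an exponential tail bound is a standard way to treat advice; see for example \cite{imp}. We prove the versions that we need.

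\subsection{Outline}
Section~\ref{sec:prelim} gives the definitions and the two extreme algorithms. Section~\ref{sec:hard} states the lower bounds, builds the hard graph and shows how to remove the oracle. Section~\ref{sec:unbounded} extends the construction to large values of $M$. Section~\ref{sec:complexity} sets the parameters and completes the proofs, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Let $G=(X,E)$ be a graph with $n=|X|$ vertices. A clustering is a partition of $X$. Logarithms are to base two. A \emph{$q$-factor} of a graph is a partition of its vertices into cliques of size $q$.

\begin{definition}[Correlation loss \cite{bbc}]
The loss of a clustering is the number of edges between clusters plus the number of non-adjacent pairs inside clusters. A clustering is \emph{$M$-optimal} if it minimizes the loss among the clusterings whose clusters have size at most $M$.
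\end{definition}

\begin{definition}[Informative graph \cite{kbi}]
The graph $G$ is $(\alpha,\beta)$-informative for a clustering $C^*$ if at most an $\alpha$ fraction of the same-cluster pairs of $C^*$ are non-adjacent, and at least a $\beta$ fraction of the edges are same-cluster pairs.
\end{definition}

In particular, if the loss of $C^*$ is at most $\delta$ times the number of edges inside its clusters, then $G$ is $(\delta,1-\delta)$-informative for $C^*$.

\begin{definition}[PCC with a same-cluster oracle \cite{akb,kbi}]
For a clustering $C$, the $C$-oracle takes two vertices and reports whether they lie in one cluster of $C$. An algorithm for PCC is given $G$, $M$ and a $C^*$-oracle, where $C^*$ is an $M$-optimal clustering for which $G$ is $(\alpha,\beta)$-informative. It has to output some $M$-optimal clustering with probability at least $2/3$.
\end{definition}

The clustering $C^*$ is fixed before the algorithm starts. In \cite{kbi} the goal is to output $C^*$ itself. That task is at least as hard, so our lower bounds apply to it too.

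\medskip
\noindent\textbf{Randomized Exponential Time Hypothesis (rETH)} \cite{ipz,dhmtw}\\
No bounded-error randomized algorithm decides 3-SAT on formulas with $m$ clauses in time $2^{o(m)}$.

\begin{lem}\label{lem:upper}
PCC can be solved with no queries in time $3^n n^{O(1)}$. It can also be solved in polynomial time with at most $\min\{\binom n2,\frac{nM}{2\beta}\}$ queries.
\end{lem}
\begin{proof}
Up to the constant $|E|$, the loss is a sum of one term per cluster. Dynamic programming over subsets gives the first claim. For the second, query every edge. Each cluster of $C^*$ is connected in $G$, as otherwise splitting it would lower the loss. So the clusters are the components of the confirmed edges. The promise gives $\beta|E|\le nM/2$.
\end{proof}

\section{Hardness of PCC with many queries}\label{sec:hard}

\begin{theorem}\label{thm:main}
Assume rETH. There is a constant $c$ such that the following holds with $\psi(n)=2^{c\sqrt{\log n\log\log n}}=n^{o(1)}$. For all fixed $\alpha,\beta\in(0,1)$, no algorithm solves PCC with $M=n$ using at most $n^2/\psi(n)$ queries and time $2^{n/\psi(n)}$.
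\end{theorem}

\begin{theorem}\label{thm:promise}
Assume rETH, and fix rationals $0<\epsilon<a\le1$. No algorithm solves PCC using at most $n^{1+a-\epsilon}$ queries and time $2^{n^{1-\epsilon}}$ in either of the following settings.
\begin{enumerate}
\item[(a)] $\alpha=0$, $\beta=n^{-a}$ and $M\le(\log n)^{1+12/\epsilon}$.
\item[(b)] $\alpha,\beta\in(0,1)$ are any fixed constants and $M\le n^a$.
\end{enumerate}
\end{theorem}

In both settings of Theorem~\ref{thm:promise}, Lemma~\ref{lem:upper} solves the problem in polynomial time with $n^{1+a+o(1)}$ queries. Hence the exponents of $n$ in the two theorems cannot be improved, for queries or for time.

We reduce from three-dimensional matching with bounded degrees.

\begin{definition}[3DM]
The input consists of disjoint sets $U_0,U_1,U_2$ of equal size and a family $\mc S$ of $N$ triples, each with one element from every $U_i$. Every element lies in at least one and at most six triples. The question is whether there is a perfect matching, that is, a subfamily that covers every element exactly once.
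\end{definition}

Under rETH this problem has no randomized algorithm with running time $2^{o(N)}$ (Theorem~\ref{thm:3dm}). Fix an instance. The reduction uses a prime $q$ and integers $d,D$ such that
\begin{equation}\label{eq:cond}
d\ge4,\qquad q\ge(3d+3)^3,\qquad N\le\Big(\frac q{2d}\Big)^d,\qquad 1\le D\le q^{d-3}.
\end{equation}
We put
\[
K=q^d,\qquad k=3d+3,\qquad R=q^7\lceil K/N\rceil,\qquad Q=ND/q^4 .
\]
Here $Q$ is the number of queries that we will be able to tolerate. For Theorem~\ref{thm:main} one should think of $q$ and $R$ as $N^{o(1)}$ and of $D$ as $N^{1-o(1)}$. Since $q\ge15^3$ and $d+10\le q^{1/3}$, we have
\begin{equation}\label{eq:size}
NRq^2\le q^{d+10}\le e^q .
\end{equation}

\subsection{Sampling the graph}
\paragraph{Polynomials.}
Let $\F$ be the field with $K$ elements, identified with $\F_q^d$ as a vector space over $\F_q$. If $f:\F_q^d\to\F_q$ is a polynomial of total degree at most $q-2$, then
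\begin{equation}\label{eq:line}
\sum_{t\in\F_q}f(x+ty)=0\qquad\text{for all }x,y\in\F,
\end{equation}
because $\sum_{t\in\F_q}t^j=0$ for $0\le j\le q-2$. The box $\{0,\dots,\lfloor(q-2)/d\rfloor\}^d$ has at least $(q/2d)^d\ge N$ elements. Give each triple $S$ its own element $p_S$ of this box. A product of univariate Lagrange polynomials gives a polynomial $f_S$ of total degree at most $q-2$ with $f_S(p_S)=1$ and $f_S(p_{S'})=0$ for $S'\ne S$.

\paragraph{Cells, points and lines.}
A \emph{cell} is a pair $(i,t)\in\F_q^2$, where $i$ is its row and $t$ is its column. Fix $\theta\in\F\setminus\F_q$ and let $\omega_{i,t}=t(\theta+i)$. For $t\neq0$ these elements are distinct and nonzero. A \emph{point} is an element of $\F^2$ of the form $(\omega_{i,t},x)$, so there are at most $q^2K$ points. It is a \emph{grid point} if $t\ne0$, and then it determines its cell. For $S\in\mc S$ and $y\in\F$, define the line
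\[
\ell_{S,y}=\{(\omega,\;p_S+\omega y):\omega\in\F\}\subseteq\F^2 .
\]
Different pairs $(S,y)$ give different lines. Each line contains exactly one grid point of every cell with $t\ne0$.

\begin{algorithm}[ht]
\caption{Sampling the graph $H$ and its hidden gadgets}\label{alg:sample}
For each $S\in\mc S$, choose a uniformly random set $Y_S\subseteq\F$ of size $D$. The lines $\ell_{S,y}$ with $y\in Y_S$ form the \emph{catalogue}.\\
For each $S\in\mc S$ and $j\in\{1,\dots,R\}$, choose a uniformly random \emph{slope} $y_{S,j}\in Y_S$. We call $(S,j)$ a \emph{gadget} of $S$, and $\ell_{S,y_{S,j}}$ is its line.\\
For each grid point $z$, let $\mu(z)$ be the number of gadgets whose line contains $z$. Create the \emph{grid vertices} $(z,1),\dots,(z,\mu(z))$ and assign them to these gadgets by a uniformly random bijection.\\
For each $S\in\mc S$, \emph{mark} one of its $R$ gadgets uniformly at random.
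\end{algorithm}

\paragraph{Vertices and edges.}
Run Alg.~\ref{alg:sample}, using fresh randomness for every choice. Besides the grid vertices, $H$ has the \emph{terminals} $(u,0)$ for $u\in U_0$, $(u,1)$ for $u\in U_1$, and $(u,i)$ for $u\in U_2$ and $i\in\F_q\setminus\{0,1\}$. The terminals of a triple $S$ are those with $u\in S$. There is exactly one for each $i\in\F_q$.

A grid vertex has the cell of its point, and it is \emph{attached} to the catalogue lines through that point. The terminal $(u,i)$ has the cell $(i,0)$, and it is attached to all catalogue lines $\ell_{S,y}$ with $u\in S$. Two vertices with cells $(i,t)$ and $(i',t')$ are adjacent if and only if
\begin{itemize}
\item the cells are different, and either $i=i'$ or $t=t'\ne0$; and
\item the vertices are attached to a common catalogue line.
\end{itemize}
Note that $H$ depends only on the catalogue and on $\mu$. The map $(i,t)\mapsto i+t$ gives a proper colouring with $q$ colours. The number of vertices is $h=NRq(q-1)+q|U_0|$, so $N\le h\le NRq^2$.

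\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.65]
\foreach \i in {0,...,4}{\draw[blue,thick] (0,\i)--(6,\i);}
\foreach \t in {1,...,4}{\draw[red,thick,dashed] (1.5*\t,0)--(1.5*\t,4);}
\foreach \i in {0,...,4}{
  \draw[fill=white] (0,\i) circle (4pt);
  \foreach \t in {1,...,4}{\fill (1.5*\t,\i) circle (4pt);}
}
\end{tikzpicture}
\caption{A gadget of $S$ (black) and the terminals of $S$ (white), drawn for $q=5$. Every solid row and every dashed column is a clique of size $q$. The rows cover the terminals and the columns do not.}\label{fig:gadget}
\end{figure}

\paragraph{The oracle.}
For a family $\mc T\subseteq\mc S$ of disjoint triples, define the clustering $C_{\mc T}$ as follows (Fig.~\ref{fig:gadget}). For each $S\in\mc T$, split the marked gadget of $S$ into its $q$ rows, and add to each row the terminal of $S$ in that row. Split every other gadget into its $q-1$ columns. The unused terminals are singletons. All these rows and columns are cliques of size $q$. So if $\mc S^*$ is a perfect matching, then $C_{\mc S^*}$ is a $q$-factor of $H$. This is the clustering that the oracle will use.

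\subsection{Every factor yields a matching}
Call two distinct points \emph{linked} if they lie on a common catalogue line. The catalogue is \emph{good} if
\begin{enumerate}
\item[(G1)] among any $k$ pairwise linked points, some three are collinear; and
\item[(G2)] no point outside a catalogue line is linked to $k$ points of that line.
\end{enumerate}
The next lemma follows from union bounds, which are given in Appendix~\ref{app:catalogue}.

\begin{lem}\label{lem:catalogue}
The catalogue is good with probability at least $1-2/q$. The graph $H$ has at most $NDR^5$ edges with probability at least $1-1/q$.
\end{lem}

A clique of $H$ may take its vertices from many different gadgets. We show that it still has the shape of a row or a column.

\begin{lem}\label{lem:cliques}
Suppose that the catalogue is good. For every $q$-clique of $H$, the points of its grid vertices lie on one catalogue line $\ell_{S,y}$. Moreover, either the clique has one vertex in each cell of a column $t\ne0$, or it has one vertex in each cell of a row and its terminal is a terminal of $S$.
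\end{lem}
\begin{proof}
The vertices have distinct cells, and any two of these share a row or a nonzero column. Hence they fill one row or one nonzero column. The points of the grid vertices form a set $Z$ of at least $q-1$ pairwise linked points.

Take a maximal subset of $Z$ with no three points collinear. By (G1) it has fewer than $k$ points. The lines through two of its points are catalogue lines, there are fewer than $k^2/2$ of them, and by maximality they cover $Z$. As $q\ge k^3$, one of them, say $\ell_{S,y}$, contains at least $k$ points of $Z$. By (G2) it contains all of $Z$.

If the clique fills a row, let $(u,i)$ be its terminal. Each point of $Z$ is linked to $(0,p_{S'})$ for one of the at most six triples $S'$ that contain $u$. Some $S'$ serves at least $(q-1)/6\ge k$ points. By (G2), $(0,p_{S'})$ lies on $\ell_{S,y}$. Thus $S'=S$ and $u\in S$.
\end{proof}

\begin{lem}\label{lem:sound}
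If the catalogue is good and $H$ has a $q$-factor, then $\mc S$ contains a perfect matching.
\end{lem}
\begin{proof}
Fix a $q$-factor. Let $r_S$ be the number of its row cliques whose line has the form $\ell_{S,y}$. Let $f$ be a polynomial of degree at most $q-2$. Give each grid vertex at the point $(\omega,x)$ the weight $f(x)\in\F_q$, and give the terminals weight zero. By \eqref{eq:line}, a column clique and a row clique on $\ell_{S,y}$ have the weights
\[
\sum_{i\in\F_q}f\big((p_S+t\theta y)+i\,ty\big)=0
\qquad\text{and}\qquad
\sum_{t\ne0}f\big(p_S+t(\theta+i)y\big)=-f(p_S),
\]
respectively. The columns of the gadgets partition the grid vertices, so the total weight of $H$ is zero. Adding the weights over the given factor instead, we get $\sum_S r_Sf(p_S)=0$ in $\F_q$. The choice $f=f_S$ shows that $q$ divides $r_S$.

The cliques counted by $r_S$ use distinct terminals of $S$. So either $r_S=0$, or $r_S=q$ and they use all the terminals of $S$. Every terminal lies in exactly one clique of the factor. Hence the triples with $r_S=q$ cover every element exactly once.
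\end{proof}

\subsection{Queries expose few marked gadgets}
A query \emph{probes} a catalogue line if the queried pair is an edge of $H$ and both of its ends are attached to that line. An edge between grid vertices probes one line, since two points determine a line. An edge at a terminal $(u,i)$ probes at most one line for each triple that contains $u$. So a query probes at most six lines. A gadget becomes \emph{exposed} when its line is probed for the first time. We will use the following observation.
\begin{quote}
$(*)$\quad Two distinct vertices share a cluster of $C_{\mc T}$ only if this cluster is a row or column of a gadget whose line is probed by the pair.
\end{quote}

\begin{lem}\label{lem:hide}
Fix a catalogue, a perfect matching $\mc S^*$ and a deterministic algorithm that never makes more than $Q$ queries. Run it on $H$ with the $C_{\mc S^*}$-oracle. With probability at least $1-40/q$ over steps 2--4 of Alg.~\ref{alg:sample}, at most $N/q$ marked gadgets are exposed.
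\end{lem}

The running time of the algorithm plays no role in this lemma.

\begin{proof}
Let $\Lambda=QR/D=NR/q^4$. By the choice of $R$, we have $\Lambda\ge q^3K$.

\medskip\noindent\emph{Step 1: few gadgets are exposed.}
Fix the marks. The graph depends on the slopes only through $\mu$. This function takes values in $\{0,\dots,NR\}$ on at most $q^2K$ points. By \eqref{eq:size}, there are at most $e^{q^3K}\le e^\Lambda$ possibilities for it.

For each possible value $\nu$ of $\mu$, define an experiment $\Gamma_\nu$. Draw the slopes as in Alg.~\ref{alg:sample}, \emph{without} conditioning on $\mu=\nu$, and run the algorithm on the graph determined by $\nu$. For each query, go through the newly probed lines one at a time and expose the gadgets on them. A newly exposed gadget receives, at each grid point of its line, a uniformly random vertex that has not been assigned yet. If there is no such vertex, the experiment stops. The exposed gadgets are split into rows or columns as in the definition of $C_{\mc S^*}$. The answer to the query is yes if and only if the pair lies in one of the resulting clusters.

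Consider any slopes for which $\mu=\nu$. Given these slopes, $\Gamma_\nu$ merely samples the random bijections as they are needed. By $(*)$, it has the same distribution as the real run. So if $B$ is the event that at least $38\Lambda$ gadgets are exposed, then
\begin{equation}\label{eq:union}
\mb P[B]=\sum_\nu\mb P_{\Gamma_\nu}[B\text{ and }\mu=\nu]\le\sum_\nu\mb P_{\Gamma_\nu}[B].
\end{equation}

In $\Gamma_\nu$ the graph is fixed. Given the history, the slopes of the unexposed gadgets are therefore independent, and those of a triple $S$ are uniform over the slopes of its unprobed catalogue lines. At most $6Q$ lines are probed. Call the first probe of a line $\ell_{S,y}$ \emph{early} if fewer than $D/2$ lines of $S$ were probed before it, and \emph{late} otherwise. At most $12Q/D$ triples have a late probe, so late probes expose at most $12\Lambda$ gadgets.

An early probe exposes each of at most $R$ gadgets independently with probability at most $2/D$. If it exposes $V$ gadgets, then
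\[
\mb E[e^V\mid\text{history}]\le\big(1+2(e-1)/D\big)^R\le e^{4R/D}.
\]
Multiplying over at most $6Q$ probes, the total number $V_{\rm early}$ of gadgets exposed by early probes satisfies $\mb E[e^{V_{\rm early}}]\le e^{24\Lambda}$. The event $B$ requires $V_{\rm early}\ge26\Lambda$, so $\mb P_{\Gamma_\nu}[B]\le e^{-2\Lambda}$ by Markov's inequality. Now \eqref{eq:union} gives $\mb P[B]\le e^{-\Lambda}\le q^{-4}$. Hence, for every choice of marks, the expected number of gadgets exposed in the real run is at most $38\Lambda+NR/q^4=39\Lambda$.

\medskip\noindent\emph{Step 2: few of them are marked.}
Now fix the slopes and the bijections, and let the marks be random. List the gadgets in the order of exposure, breaking ties in a fixed way, and append the unexposed gadgets in a fixed order. Go down the list and reveal whether each gadget is marked. By $(*)$, the next gadget on the list is determined by what has been revealed so far. As long as the marked gadget of $S$ has not appeared, it is therefore uniform among the unlisted gadgets of $S$. It follows that its rank among the gadgets of $S$ in the list is uniform in $\{1,\dots,R\}$.

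Put $r=R/q^2$. If the marked gadget of $S$ is exposed, then its rank is at most $r$, or more than $r$ gadgets of $S$ are exposed. Averaging over all the random choices and using Step 1, the expected number of exposed marked gadgets is at most
\[
\frac{Nr}R+\frac{39\Lambda}r=\frac{40N}{q^2}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Removing the oracle}
The reduction knows all the gadgets and all the marks. To answer a query, it only lacks the knowledge of which exposed marked gadgets belong to triples of $\mc S^*$. By Lemma~\ref{lem:hide}, there are few enough of these to try every possibility.

\begin{algorithm}[ht]
\caption{Deciding 3DM with a query algorithm $\mc A$}\label{alg:decide}
Sample $H$, the gadgets and the marks by Alg.~\ref{alg:sample}. Sample one random string for $\mc A$.\\
For every family $\mc T\subseteq\mc S$ of at most $N/q$ disjoint triples, run $\mc A$ on $H$ with this string and the $C_{\mc T}$-oracle.\\
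Accept if some run outputs a $q$-factor of $H$.
\end{algorithm}

\begin{theorem}\label{thm:remove}
Assume \eqref{eq:cond}. Let $\mc A$ be a randomized algorithm that always stops within time $T$ and $Q$ queries. Suppose that whenever $\mc S^*$ is a perfect matching and $H$ has at most $NDR^5$ edges, $\mc A$ finds a $q$-factor of $H$ with probability at least $3/5$ using the $C_{\mc S^*}$-oracle. Then Alg.~\ref{alg:decide} accepts with probability at least $1/2$ if there is a perfect matching, and with probability at most $2/q$ otherwise. It runs in time $(eq)^{N/q}(TK)^{O(1)}$.
\end{theorem}
\begin{proof}
There are at most $(eq)^{N/q}$ families $\mc T$, and $h\le K^4$ by \eqref{eq:size}. This gives the running time. If there is no perfect matching, then by Lemma~\ref{lem:sound} the algorithm can accept only when the catalogue is not good. This has probability at most $2/q$.

Otherwise, fix a perfect matching $\mc S^*$ before sampling. Consider the run of $\mc A$ with the sampled string and the $C_{\mc S^*}$-oracle. By Lemmas~\ref{lem:catalogue} and~\ref{lem:hide}, with probability at least $3/5-41/q\ge1/2$ this run outputs a $q$-factor and exposes at most $N/q$ marked gadgets. In that case, let $\mc T$ consist of the triples of $\mc S^*$ whose marked gadget is exposed. The clusterings $C_{\mc T}$ and $C_{\mc S^*}$ split every exposed gadget in the same way. By $(*)$ they agree on every query of the run. So Alg.~\ref{alg:decide} reproduces this run when it tries $\mc T$, and it accepts.
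\end{proof}

\section{Allowing large clusters}\label{sec:unbounded}
Every clustering of $H$ with clusters of size at most $q$ has loss at least $|E(H)|-h(q-1)/2$, with equality exactly for the $q$-factors. So if $H$ has a $q$-factor, its $q$-optimal clusterings are precisely its $q$-factors. For larger $M$ this can fail, because $H$ contains large complete multipartite subgraphs. We fix this by replacing each edge with a bipartite graph of density just above one half.

Let $g=2q-1$ and $W=gq^6$. The graph $\widehat H$ has a clique of $W$ vertices, called a \emph{piece}, for each vertex of $H$. Each piece is divided into $q^6$ \emph{blocks}, and each block is a copy of $\mathbb Z_g$. Pieces of non-adjacent vertices have no edges between them. For each pair of blocks in the pieces of two adjacent vertices, choose an independent uniform $\xi\in\mathbb Z_g$. Join $x$ in one block to $x'$ in the other if $x+x'+\xi\in\{1,\dots,q\}$ in $\mathbb Z_g$. The \emph{lift} of a clustering of $H$ replaces every vertex by its piece.

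\begin{lem}\label{lem:lift}
Let $q\ge15^3$, and let $H$ be a $q$-colourable graph with $h\le e^q$ vertices that has a $q$-factor. With probability at least $1-1/q$, the clusterings of $\widehat H$ of minimum loss, with no bound on the cluster size, are exactly the lifts of the $q$-factors of $H$.
\end{lem}

The proof is in Appendix~\ref{app:lift}. We use the lemma in the following way. Let $M\ge qW$, and let $G$ be the disjoint union of $\widehat H$ and some \emph{padding} cliques of size at most $M$. A cluster that meets two components can be split to lower the loss. So when the conclusion of the lemma holds, the $M$-optimal clusterings of $G$ are exactly the lifts of $q$-factors together with the padding cliques. A query to such a clustering can be answered with at most one query to the underlying $q$-factor.

Hence an algorithm for PCC, run on $G$ with its promise satisfied, finds a $q$-factor of $H$ with probability at least $2/3-1/q\ge3/5$ and with no additional queries. We regard the shifts $\xi$ as part of the random string of the resulting algorithm for $H$.

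\section{Time and query complexity of PCC}\label{sec:complexity}
Both proofs have the same form. We suppose that the algorithm in question exists, and stop it whenever it is about to exceed its time or query bound. We let $N$ be large, choose $d$, and take a prime $q$ with
\[
2dN^{1/d}\le q\le4dN^{1/d}.
\]
Then $N\le(q/2d)^d$ and $K/N\le(4d)^d$. We check that \eqref{eq:cond} and the promise hold, and that the algorithm uses at most $Q$ queries and time $2^{o(N)}$. In both cases $q\to\infty$ and $K=N^{O(1)}$. By Theorem~\ref{thm:remove}, two independent runs of Alg.~\ref{alg:decide} then decide 3DM with bounded error in time $2^{o(N)}$. This contradicts rETH.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=\sqrt{\log N\log\log N}$, $d=\lceil\sqrt{\log N/\log\log N}\,\rceil$ and $D=q^{d-3}$. Then $q=2^{\Theta(\rho)}$, so \eqref{eq:cond} holds. Also $(4d)^d=2^{O(\rho)}$, so $R\le2^{c_0\rho}$ for an absolute constant $c_0$. Set $c=7c_0$.

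Let $G$ be $\widehat H$ together with one padding clique of size $qhW$, and let $M=n$. The lifted clustering has loss at most $(hW)^2$, while the padding clique has $\Omega(q^2(hW)^2)$ edges. So $G$ is $(o(1),1-o(1))$-informative, and the promise holds for large $N$. As $R\ge q^7$, we have
\[
N\le n=(q+1)hW\le4q^{10}NR\le NR^3
\qquad\text{and}\qquad
\psi(n)\ge\psi(N)\ge R^7 .
\]
The number of queries is at most $n^2/\psi(n)\le N^2/R\le NK/q^7=Q$. The time is at most $2^{N/R^4}=2^{o(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:promise}]
Let $\gamma=\epsilon/12$, $d=\lceil\gamma\log N/\log\log N\rceil$ and $D=\lfloor N^{a-6\gamma}\rfloor$. Then
\[
(\log N)^{1/\gamma-o(1)}\le q\le(\log N)^{1+1/\gamma}
\qquad\text{and}\qquad
(4d)^d\le N^{\gamma+o(1)}.
\]
So \eqref{eq:cond} holds, $W=N^{o(1)}$, $R\le N^{\gamma+o(1)}$ and $h\le N^{1+\gamma+o(1)}$. We only need to check the promise when
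\[
|E(H)|\le NDR^5\le N^{1+a-\gamma+o(1)}.
\]

For (a), take $G=H$ and $M=q$. A $q$-factor is $M$-optimal, has no non-adjacent pair inside a cluster, and has at least $n$ edges inside clusters. Since $|E(H)|\le n^{1+a}$, the graph is $(0,n^{-a})$-informative for it.

For (b), take $M=\lfloor N^a\rfloor\ge qW$, and let $G$ be $\widehat H$ together with $\lceil N/M\rceil$ padding cliques of size $M$. The lifted clustering has loss at most $|E(H)|W^2=o(N^{1+a})$, while the padding cliques have $\Omega(N^{1+a})$ edges. So $G$ is $(o(1),1-o(1))$-informative.

In both cases $N\le n\le N^{1+2\gamma}$, and $M$ obeys the stated bound. The number of queries is at most
\[
n^{1+a-\epsilon}\le N^{1+a-\epsilon+4\gamma}=N^{1+a-8\gamma}\le ND/q^4=Q .
\]
Finally $n^{1-\epsilon}\le N^{1-10\gamma}$, so the time is $2^{o(N)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under rETH, exact correlation clustering remains nearly exponentially hard until the algorithm may query $n^{2-o(1)}$ pairs, and an informative graph does not change this. In the worst case, and up to factors $n^{o(1)}$ in the number of queries and in the logarithm of the time, the two algorithms of Lemma~\ref{lem:upper} are the best possible.

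Three questions remain. Our clusters have at least polylogarithmic size, because a cluster holds all the positions read by a local decoder. We do not know whether a trade-off exists for constant $M$ and small $\beta$. Our graphs have many optimal clusterings, and we do not know whether the time bound holds when the optimum is unique. Finally, the factor $\psi(n)$ comes from the rate and locality of the Reed--Muller code, and it may be possible to reduce it.

\appendix
\section{Sampling the graph}\label{app:catalogue}
\begin{proof}[Proof of Lemma~\ref{lem:catalogue}]
Any $j$ distinct lines of $\F^2$ all belong to the catalogue with probability at most $(D/K)^j\le q^{-3j}$. Recall that there are at most $q^{d+2}$ points and that $k=3d+3$.

A set of $k$ points with no three collinear spans $\binom k2$ distinct lines. So (G1) fails with probability at most $q^{k(d+2)-3k(k-1)/2}\le1/q$.

For (G2), there are $q^{2d}$ non-vertical lines, at most $q^{2k}$ ways to choose $k$ points on such a line, and at most $q^{d+2}$ ways to choose a point off it. The $k$ lines that join the last point to the others are distinct. So (G2) fails with probability at most $q^{2d+2k+d+2-3k}=1/q$.

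To count edges, fix a grid point $z$. Averaged over the catalogue, each slope is uniform in $\F$. So a given triple has a gadget whose line contains $z$ with probability at most $R/K$. These events are independent for different triples. The probability that at least $R$ of them occur is at most
\[
\binom NR\Big(\frac RK\Big)^R\le\Big(\frac{eN}K\Big)^R\le e^{-R},
\]
since $N/K\le(2d)^{-d}$. There are at most $e^q$ points by \eqref{eq:size}. So with probability at least $1-e^{q-R}\ge1-1/q$, we have $\mu(z)\le R^2$ for all $z$. In that case at most $q(q-1)R^2+q\le q^2R^2$ vertices are attached to each of the $ND$ catalogue lines. The ends of each edge are attached to a common line. Hence there are at most $NDq^4R^4\le NDR^5$ edges.
\end{proof}

\section{Allowing large clusters}\label{app:lift}
\begin{proof}[Proof of Lemma~\ref{lem:lift}]
For vertices $x,x'$ of $\widehat H$, let $\sigma(x,x')=1$ if they are equal or adjacent, and $\sigma(x,x')=-1$ otherwise. For a set $A$ of vertices, let $\Phi(A)=\sum_{x,x'\in A}\sigma(x,x')$, where the sum is over ordered pairs. The loss of a clustering $C$ is
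\[
|E(\widehat H)|+\frac{hW}2-\frac12\sum_{A\in C}\Phi(A).
\]
Put $\lambda=1+(q-1)/g$. It suffices to show that, with probability at least $1-1/q$, every nonempty set $A$ satisfies
\begin{equation}\label{eq:density}
\Phi(A)\le\lambda W|A|,
\end{equation}
with equality exactly when $A$ is the union of the pieces of a $q$-clique of $H$. Summing \eqref{eq:density} over the clusters then gives the lemma.

\medskip\noindent\emph{The expectation.}
Fix $A$ and let $s=|A|$. Let $s_v$ be the number of vertices of $A$ in the piece of $v$. Put $P=\sum_vs_v^2$, and let $Z=\sum s_us_v$, summed over the ordered pairs of distinct non-adjacent vertices of $H$. The Cauchy--Schwarz inequality over the $q$ colour classes gives $s^2\le q(P+Z)$. Between adjacent pieces, $\sigma$ has mean $1/g$. Since $(q-1)/g\le1/2$ and $P\le Ws$, we get
\begin{equation}\label{eq:mean}
\mb E\,\Phi(A)=P+\frac{s^2-P-Z}g-Z\le\lambda P-\frac Z2\le\lambda Ws-\Delta,
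\qquad\text{where }\Delta=(Ws-P)+\frac Z2 .
\end{equation}

Call a block \emph{split} if it meets both $A$ and its complement. Let $r_v$ be the number of split blocks in the piece of $v$, and let $r=\sum_vr_v$. Then $r_v\le\min\{s_v,W-s_v\}\le W/2$. Therefore $Ws-P=\sum_vs_v(W-s_v)\ge rW/2$. Applying Cauchy--Schwarz to the numbers $r_v\le s_v$ in the same way as before gives $Z\ge r^2/q-\sum_vr_v^2\ge r^2/q-rW/2$. Hence
\begin{equation}\label{eq:slack}
\Delta\ge\frac{rW}4+\frac{r^2}{2q}\ge\tau_r,
\qquad\text{where }\tau_r=\sqrt{\frac{r^3W}{2q}} .
\end{equation}

\medskip\noindent\emph{The deviation.}
Whatever the shifts are, a vertex has exactly $q$ neighbours in each block of an adjacent piece. So a pair of blocks contributes a constant to $\Phi(A)$ unless both blocks are split. Thus $\Phi(A)-\mb E\,\Phi(A)$ depends on $A$ only through the split blocks and their intersections with $A$. For a given $r\ge1$, there are at most $(hq^62^g)^r\le e^{4qr}$ choices for these.

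For each choice, the deviation is a sum of at most $r^2/2$ independent variables of mean zero, each confined to an interval of length $4g^2$. By Theorem~\ref{thm:hoeffding}, it is at least $\tau_r$ with probability at most
\[
\exp\Big(-\frac{\tau_r^2}{4r^2g^4}\Big)=\exp\Big(-\frac{rq^5}{8g^3}\Big)\le e^{-rq^2/64}.
\]
We have $\sum_{r\ge1}e^{4qr-rq^2/64}\le1/q$. So by \eqref{eq:mean} and \eqref{eq:slack}, with probability at least $1-1/q$, inequality \eqref{eq:density} holds strictly for every set $A$ with a split block.

If $A$ has no split block, then $\Phi(A)=\mb E\,\Phi(A)$, and \eqref{eq:mean} gives \eqref{eq:density}. Equality requires $\Delta=0$, which means that $A$ is the union of the pieces of a clique of $H$. If this clique has $j$ vertices, then $\Phi(A)=(1+(j-1)/g)W|A|$. So equality holds exactly when $j=q$.
\end{proof}

\section{Technical lemmas and theorems}
\begin{theorem}[{\cite[Appendix A]{kbi}}]\label{thm:3dm}
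There is a polynomial time reduction from 3-SAT with $m$ clauses to 3DM with $N=21m$ triples. Hence, under rETH, 3DM has no bounded-error algorithm with running time $2^{o(N)}$.
\end{theorem}

The degree bound in our definition of 3DM is not stated in \cite{kbi}, but it can be read off from the construction. A variable with $r$ occurrences gets the triples $(c_j,a_j,b_j)$ and $(c'_j,a_{j+1},b_j)$ for $j\in\mathbb Z_r$. A perfect matching uses all triples of the first kind (true) or all of the second kind (false). Each clause gets three pairs of new elements. For each of the three literals of the clause, the first pair forms a triple with the element $c_j$ or $c'_j$ that is left free when the literal is true. Each of the other two pairs forms a triple with each of the six elements $c_j,c'_j$ of the three occurrences. So every element lies in at least one and at most six triples.

\begin{theorem}[Hoeffding's inequality \cite{hoeffding}]\label{thm:hoeffding}
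Let $V$ be a sum of at most $m$ independent random variables of mean zero, each confined to an interval of length $L$. Then $\mb P[V\ge\tau]\le\exp\big(-2\tau^2/(mL^2)\big)$ for every $\tau>0$.
\end{theorem}

\end{document}
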